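\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{A tree-code approach to two-way measurement compression:\\ LOCC instruments can need $\Omega(d^2)$ rounds at constant error,\\ and this is nearly optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With shared randomness, a measurement made by one party on a $d$-dimensional system can be conveyed to another party in $O(\log d)$ bits. One-shot measurement compression lowers this cost to a smooth max-information. We study the same task for measurements that two parties make together, by local operations and two-way classical communication (LOCC).

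Our main result is a converse. For every power of two $d$, there is an LOCC instrument on $\mathbb{C}^d\otimes\mathbb{C}^d$ whose outcome and post-measurement state cannot be reproduced by LOCC in fewer than $\Omega(d^2)$ rounds. This holds at a small universal constant error, on the purified maximally mixed input, and for messages of any length. The instrument gains less than three bits of information, and costs less than three bits per copy in the asymptotic and i.i.d.\ setting. For measurements with no post-measurement state, the same construction gives a lower bound of $\Omega(d)$ rounds.

The exponent two is optimal for instruments. If the smaller of the two inputs has dimension $d$, then every LOCC instrument can be simulated to diamond-norm error $\eps$ in $O(d^2\eps^{-2}\log(d/\eps))$ rounds. At small constant error, the worst-case round complexity of LOCC instruments is therefore $d^2$ up to a factor $O(\log d)$.
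\end{abstract}

\section{Introduction}

Winter's measurement compression theorem \cite{Winter} identifies the information gained by a measurement with the number of bits needed to convey its outcome, given shared randomness. It has been extended to a receiver with quantum side information \cite{WHBH} and to arbitrary inputs \cite{BRW}. Anshu, Jain and Warsi \cite{AJW} gave a one-shot protocol which also preserves the post-measurement state. In each of these results, one party measures and sends one message.

The work \cite{AJW} closes by asking how one-shot compression applies to measurements on a state shared among Alice, Bob and Reference. Without entanglement, the joint measurements available to Alice and Bob are those in LOCC. These may use any number of rounds, each revealing very little. Compressing the rounds separately still costs at least one bit per round. So the question is how many rounds an LOCC operation really needs when a small error is allowed. This is also a basic question about LOCC itself, whose closure is strictly larger than the union of its finite-round subclasses \cite{CLMOW}.

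\vspace{0.1in}
\noindent{\bf Two-way measurement compression task:} Alice ($A$), Bob ($B$) and Reference ($R$) share a pure state. An LOCC instrument $\cN$ on $AB$ is given. It produces a classical outcome for both parties and leaves them with quantum registers $A'$ and $B'$. Using shared randomness and classical messages, Alice and Bob must reproduce the joint state of $R$, $A'B'$ and the outcome up to error $\eps$. They wish to send as few messages, and as few bits, as possible. A \emph{round} means one message.

\vspace{0.1in}
\noindent{\bf Our results:} There is a universal constant $\eps_0>0$ for which the following holds (Theorem \ref{thm:converse}). For all powers of two $k\le d$, some LOCC instrument with $|A|=|B|=d$ and $|A'|=|B'|=k$ needs
$$\Omega(dk)$$
messages to be simulated with error $\eps_0$ on the purified maximally mixed input. For $k=d$ this is $\Omega(d^2)$. For $k=1$ it is a bound of $\Omega(d)$ for a POVM. Both bounds are exponential in the number of qubits.

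For $k=d$, the mutual information between the outcome and Reference is less than three bits. Many copies of the instrument can be simulated at less than three bits per copy, although $\Omega(d^2)$ messages remain necessary (Corollary \ref{cor:iid}).

To show that the converse is tight, we prove that every LOCC instrument with $\min(|A|,|B|)=d$ can be simulated with error $\eps$, on all inputs at once, using
$$O\left(\frac{d^2}{\eps^2}\log\frac d\eps\right)$$
messages of $O(\log(|A||B|))$ bits each (Theorem \ref{thm:achieve}). On the maximally mixed input, $\log(d/\eps)$ improves to $\log(1/\eps)$. For $k=d$ and $\eps=\eps_0$, the two bounds on the number of messages then agree up to a constant factor.

\vspace{0.1in}
\noindent{\bf Techniques for the converse:} In the hard instrument, the parties take turns building up Kraus operators as signed sums of Pauli operators. Each sign is a measurement outcome. The Pauli operator it multiplies is selected from a constant-size set by a tree code applied to the earlier signs. A constant alphabet lets us fit $\Omega(d^2)$ steps into the $d^2$ Pauli directions.

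In any simulation, Alice's part of Reference cannot change while Bob speaks, and vice versa. We show that if few messages determine the string of signs, then a constant fraction of the variance of its encoding is revealed during the other party's turns (Lemma \ref{lem:main}). The difficulty is that a simulation need not determine the signs in order. It may keep many candidate strings alive and let their contributions cancel. We control this by list decoding along the transcript.

Tree codes are due to Schulman \cite{Schulman}. Our use of random colourings and of paths that are dense in every suffix follows the ideas behind potent and list tree codes \cite{GMS,BE}.

\vspace{0.1in}
\noindent{\bf Techniques for the achievability result:} We charge a small price for each of Alice's messages. The resulting value function is almost concave in her POVM element. Averaging over a Gaussian filter makes it concave up to a log-determinant term. Separately concave functions were used to analyse interactive processes in \cite{AH,MI}. The idea of smoothing a discrete value function comes from Krylov's work on finite-difference schemes \cite{Krylov}.

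\vspace{0.1in}
\noindent{\bf Connection with earlier work on rounds:} Xin and Duan \cite{XD} found sets of states whose perfect discrimination takes a number of rounds linear in $d$. Chitambar and Hsieh \cite{CH} gave exact state transformations that take $r$ rounds in dimension $2^{\Theta(r)}$. Some operations in fixed dimension have no exact finite-round implementation \cite{CLMOW,Cohen}. Those lower bounds concern exact implementation, whereas our error does not shrink with $d$. For classical information complexity, Braverman and Schneider \cite{BS} showed that $(N/\eps)^{O(N)}$ alternations suffice for a truth table of size $N$.

Classical protocols with independent inputs can be compressed to nearly their information cost \cite{Kol,Sherstov}. Our input is also a product state, so the analogous statement fails when the post-measurement state must be preserved.

\section{Quantum information theory}

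All registers are finite dimensional and all instruments have finitely many outcomes. We write $|A|$ for the dimension of $A$, $\log$ for the logarithm in base two, and $\|\cdot\|_p$ for the Schatten norm. On $d\times d$ matrices we also use the normalized trace and norms
$$\tr:=\tfrac1d\Tr,\qquad \|Z\|_{(p)}:=(\tr|Z|^p)^{1/p}.$$
For a vector, $|\cdot|$ is the Euclidean norm. For a sequence, $\Delta X_j:=X_j-X_{j-1}$.

An \emph{$r$-message protocol} starts with shared randomness and has at most $r$ turns. In each turn, one party applies a local instrument and sends its outcome. The party and the instrument may depend on the shared randomness and the earlier messages. At the end, each party applies a local channel that depends on the same data. The outputs may include classical registers. An \emph{LOCC instrument} is a channel implemented in this way for some finite $r$. By Carath\'eodory's theorem, the shared randomness may be assumed to take finitely many values.

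A \emph{splitting tree} is a finite rooted tree whose nodes carry pairs $(a,b)$ of positive semidefinite operators on $A$ and $B$. Each internal node is of one of two kinds:
\begin{itemize}
\item an \emph{$A$-split}, with children $(a_i,b)$ such that $\sum_i a_i=a$;
\item a \emph{$B$-split}, with children $(a,b_i)$ such that $\sum_i b_i=b$.
\end{itemize}
The following facts are standard.

\begin{fact}[Protocols and trees]\label{fact:tree}
\begin{enumerate}
\item[(i)] An $r$-message protocol can be rewritten, without changing its channel, to have $r+3$ messages and no shared randomness. Alice sends the odd-numbered messages and Bob the even-numbered ones. Every partial or complete transcript has a single Kraus operator $K\otimes K'$, and the complete transcript determines the classical outputs. The pairs $(K^\dagger K,K'^\dagger K')$ form a splitting tree with root $(\id,\id)$.
\item[(ii)] Take a splitting tree with root $(\id,\id)$. At each leaf $(a,b)$, choose completely positive maps $\Phi,\Phi'$ with $\Phi^\dagger(\id)=a$ and $\Phi'^\dagger(\id)=b$. The sum of the maps $\Phi\otimes\Phi'$ is implemented by a protocol that walks down the tree, sending one message per split. On input $\rho$, it reaches a node $(a,b)$ with probability $\Tr\rho(a\otimes b)$.
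\item[(iii)] With shared randomness, each message in (ii) can be made to take at most $|A|^2$ values if Alice sends it, and at most $|B|^2$ values if Bob does.
\end{enumerate}
\end{fact}

\begin{proof}
(i) Merge consecutive messages of the same party, and pad with empty messages to obtain $r+1$ alternating ones. Let Alice sample the shared randomness and include it in the first message. Let each message also announce a Kraus index, which is then ignored. Two further messages announce the classical outputs and the Kraus indices of the final channels.

(ii) At an $A$-split, Alice uses the Kraus operators $a_i^{1/2}a^{-1/2}$ on the support of $a$. Bob acts similarly at a $B$-split. A leaf is reached with Kraus operator $a^{1/2}\otimes b^{1/2}$. Finally, $\Phi$ equals conjugation by $a^{1/2}$ followed by a channel, and likewise for $\Phi'$.

(iii) Drop the parts $a_i=0$. The polytope $\{t\ge0:\sum_i t_ia_i=a\}$ contains the all-ones vector, and its vertices have at most $|A|^2$ nonzero entries. Use shared randomness to pick a vertex with $\E t_i=1$ for all $i$, and split $a$ into the parts $t_ia_i$.
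\end{proof}

\begin{fact}[Matrix inequalities, see \cite{Carlen}]\label{fact:matrix}
For Hermitian $Y,Z$, it holds that $\tr\, e^{Y+Z}\le\tr\, e^Ye^Z$. The map $Y\mapsto\tr f(Y)$ is convex whenever $f$ is convex. On positive definite matrices, $\ln$ is operator monotone and $(Y,Z)\mapsto\tr\, Y(\ln Y-\ln Z)$ is jointly convex.
\end{fact}

\begin{fact}[Diamond norm, \cite{Watrous}]\label{fact:diamond}
Let $\cN,\cM$ be channels and let $J$ denote the Choi operator. Then $\frac12\|\cN-\cM\|_\diamond$ is the maximum of $\Tr[ZJ(\cN-\cM)]$ over all $Z$ with $0\le Z\le\rho\otimes\id$ for some state $\rho$. For each such $Z$, there are a pure input $\Psi$ and a test $0\le\Omega\le\id$ with $\Tr[ZJ(\cM)]=\Tr[\Omega\,\cM(\Psi)]$ for all $\cM$.
\end{fact}

\begin{fact}[Gaussian polynomials, {\cite[Theorem 5.10]{Janson}}]\label{fact:hyper}
There is a universal constant $C_0$ such that $(\E Q^2)^{1/2}\le C_0\,\E|Q|$ for every real polynomial $Q$ of degree at most four in jointly Gaussian variables.
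\end{fact}

\section{A martingale lemma for tree codes}

Fix a positive integer $T$. A \emph{node of depth $t$}, for $1\le t\le T$, is a string $h\in\{\pm1\}^{t-1}$. A string $m\in\{\pm1\}^T$ passes through the nodes $m_{<t}$. Given a colouring $c$ of the nodes by $[q]$, define the unit vectors
$$x_t(m):=m_t\,e_{c(m_{<t})}\in\mathbb{R}^q,$$
where $e_1,\ldots,e_q$ is the standard basis. In our application, odd positions $t$ and odd rounds $j$ belong to Alice, and even ones belong to Bob. We call $j$ \emph{idle for $t$} if $j$ and $t$ have different parity.

\begin{lemma}\label{lem:main}
There is a universal integer $q$ such that, for every $T$, some colouring $c$ has the following property. Let $\cF_0\subseteq\cdots\subseteq\cF_r$ be a filtration of a finite probability space, with $\cF_0$ trivial. Let $m\in\{\pm1\}^T$ be $\cF_r$-measurable. Put $X^t_j:=\E[x_t(m)\mid\cF_j]$ and $X^t_{-1}:=0$. Then
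$$\cE:=\sum_{t=1}^T\ \sum_{\substack{0\le j\le r\\ j\text{ idle for }t}}\E|\Delta X^t_j|^2\ \ge\ \frac T{16}-r-1 .$$
\end{lemma}

We first construct the colouring. Set $\theta:=1/168$ and $L:=\theta^{-2}$. A \emph{list family} $S$ assigns to each depth $t$ a set $S(t)$ of at most $L$ colours. A node $h$ of depth $t$ is a \emph{hit} if $c(h)\in S(t)$. It is \emph{dense} if, for every $1\le\ell\le t$, at least $\theta\ell$ of the last $\ell$ nodes on the path from the root to $h$ are hits. Let $\cT(S)$ consist of the dense nodes and their ancestors. Enlarging the lists can only enlarge $\cT(S)$.

\begin{claim}\label{claim:colour}
If $q$ is a large enough constant, then for every $T$ there is a colouring with the following property. For every list family $S$ and every string $m$, there are at most $\theta T$ depths $t$ at which $\cT(S)$ contains a node $h\ne m_{<t}$ with $c(h)=c(m_{<t})$.
\end{claim}

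\begin{proof}
At least a fraction $\theta$ of the nodes of $\cT(S)$ are hits. To see this, add the paths to the dense nodes one at a time. Each step adds a final segment of such a path.

Colour the nodes independently and uniformly. There are at most $q^{2LT}$ list families, and at most $4^s$ subtrees with $s$ nodes that contain the root. For a fixed family, a fixed subtree of size $s$ has at least $\theta s$ hits with probability at most $2^s(L/q)^{\theta s}$. Take $q$ so large that $8(L/q)^\theta\le q^{-\theta/2}\le\frac12$, and put $s_0:=6LT/\theta$. Then some $\cT(S)$ has more than $s_0$ nodes with probability at most
$$q^{2LT}\sum_{s>s_0}q^{-\theta s/2}\le2q^{-LT}<\tfrac12 .$$

Next, fix a string $m$, a subtree of size at most $s_0$ containing the root, and a set of more than $\theta T$ nodes of this subtree that lie off the path of $m$. With probability at most $q^{-\theta T}$, each of these nodes has the colour of the path at its depth. The number of such choices is at most $2^T8^{s_0+1}$. The total probability is therefore at most $(16\cdot8^{6L/\theta}q^{-\theta})^T$, which is below $\frac12$ for large $q$. A colouring that avoids both events has the required property.
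\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
We use the colouring from Claim \ref{claim:colour}.

\vspace{0.1in}
\noindent{\bf 1. The bound when every node has its own coordinate:} For a string $h$, let $\pi_j(h)$ be the probability given $\cF_j$ that $m$ begins with $h$. For a node $h$, define the martingale
$$W_j(h):=\pi_j(h,+1)-\pi_j(h,-1),\qquad W_{-1}(h):=0 .$$
The coordinate $X^t_j(\gamma)$ is the sum of $W_j(h)$ over the nodes of depth $t$ and colour $\gamma$.

Let $\kappa_j(t):=\E\sum_{h\in\{\pm1\}^t}\pi_j(h)^2$. This lies in $[0,1]$ and is non-increasing in $t$, so its alternating sums over $t$ have absolute value at most one. The identity $(x-y)^2=2x^2+2y^2-(x+y)^2$ gives
$$s_j(t):=\E\sum_{h\text{ of depth }t}W_j(h)^2=2\kappa_j(t)-\kappa_j(t-1).$$
Hence, for every $j$, the sums of $s_j(t)$ over odd $t$ and over even $t$ differ by at most $3$. Their increments in any round differ by at most $6$, where $s_{-1}(t):=0$. So each parity class receives at least half of the total increment, minus $3$.

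By orthogonality of martingale increments, $\Delta s_j(t)=\E\sum_{h\text{ of depth }t}(\Delta W_j(h))^2$. Also $s_r(t)=1$. Summing over the rounds, we get
\begin{equation}\label{eq:ideal}
\sum_t\ \sum_{j\text{ idle for }t}\ \E\sum_{h\text{ of depth }t}(\Delta W_j(h))^2\ \ge\ \frac T2-3(r+1).
\end{equation}

\vspace{0.1in}
\noindent{\bf 2. Decoding a node when its colour becomes likely:} Let $\gamma_t:=c(m_{<t})$ and $p_j(t,\gamma):=\Pr[\gamma_t=\gamma\mid\cF_j]$. Let $\sigma(t,\gamma)$ be the first $j$ with $p_j(t,\gamma)\ge\theta$, or $r+1$ if there is none. By Doob's maximal inequality,
\begin{equation}\label{eq:doob}
\sum_\gamma\Pr[\sigma(t,\gamma)\le r]\le1/\theta .
\end{equation}
Order the colours at depth $t$ by $\sigma(t,\gamma)$, breaking ties by index. Let $S_j(t)$ consist of those among the first $L$ colours that have $\sigma(t,\gamma)\le j$. The list family $S_j$ is $\cF_j$-measurable and grows with $j$.

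Suppose that $\sigma=\sigma(t,\gamma)\le r$. Let $\hat h(t,\gamma)$ be the lexicographically first node of $\cT(S_\sigma)$ with depth $t$ and colour $\gamma$. Leave it undefined if there is no such node. This guess is known at time $\sigma$.

The time $\sigma_t:=\sigma(t,\gamma_t)$ is at most $r$, since $p_r(t,\gamma_t)=1$. Let $\mathrm{Bad}_t$ be the event that $\hat h(t,\gamma_t)$ is undefined or differs from $m_{<t}$. We show that
\begin{equation}\label{eq:bad}
\sum_t\Pr[\mathrm{Bad}_t]\le3\theta T .
\end{equation}
If $\mathrm{Bad}_t$ occurs, then one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma_t\notin S_{\sigma_t}(t)$;
\item[(b)] $\gamma_t\in S_{\sigma_t}(t)$, but $m_{<t}\notin\cT(S_{\sigma_t})$;
\item[(c)] $\cT(S_r)$ contains a node of depth $t$ and colour $\gamma_t$ other than $m_{<t}$.
\end{enumerate}
In case (a), more than $L$ colours have $\sigma(t,\gamma)\le r$. By \eqref{eq:doob} and Markov's inequality, this has probability at most $1/(\theta L)=\theta$. Case (c) holds for at most $\theta T$ values of $t$, by Claim \ref{claim:colour}.

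For case (b), fix a sample point and put $H_j:=\{t:\gamma_t\in S_j(t)\}$. Let $\tau_j$ be the largest $t$ for which $m_{<t}$ is dense for $S_j$, or $0$ if there is none. Both $H_j$ and $\tau_j$ are non-decreasing in $j$. Put $\tau_{r+1}:=T$.

The node $m_{<t}$ is dense for $S_j$ exactly when the function $\phi(t):=|H_j\cap[1,t]|-\theta t$ satisfies $\phi(t)\ge\phi(t')$ for all $0\le t'<t$. Thus $\tau_j$ is the largest maximizer of $\phi$ on $\{0,\ldots,T\}$. In particular,
$$|H_j\cap(\tau_j,\tau_{j+1}]|\le\theta(\tau_{j+1}-\tau_j).$$
In case (b) we have $t\in H_{\sigma_t}$ and $t>\tau_{\sigma_t}$. Let $j$ be the last round with $\tau_j<t$. Then $j\ge\sigma_t$, and so $t\in H_j\cap(\tau_j,\tau_{j+1}]$. Summing over $j$ shows that (b) holds for at most $\theta T$ values of $t$. This proves \eqref{eq:bad}.

\vspace{0.1in}
\noindent{\bf 3. Passing from nodes to colours:} Fix $t$ and $\gamma$. Write $X_j=X^t_j(\gamma)$, $p_j=p_j(t,\gamma)$ and $\sigma=\sigma(t,\gamma)$. Let $w_j$ be the vector of the values $W_j(h)$ over the nodes of depth $t$ and colour $\gamma$. Its entries sum to $X_j$. Both $|w_j|$ and $|X_j|$ are at most $p_j$, and hence at most $\theta$ for $j<\sigma$.

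For the rounds before $\sigma$ we use an argument of Burkholder \cite{Burkholder}. Put $w_{r+1}:=w_r$. We have
$$|w_{\sigma-1}|^2=\sum_{j<\sigma}|\Delta w_j|^2+2\sum_{j<\sigma}\langle w_{j-1},\Delta w_j\rangle,\qquad \E\sum_{j\le\sigma}\langle w_{j-1},\Delta w_j\rangle=0 .$$
Therefore
\begin{equation}\label{eq:before}
\E\sum_{j<\sigma}|\Delta w_j|^2=\E\left[2\langle w_{\sigma-1},w_\sigma\rangle-|w_{\sigma-1}|^2\right]\le2\theta\,\E|w_\sigma|\le2\theta p_0 .
\end{equation}

For $\sigma\le j\le r$, obtain $w'_j$ from $w_j$ by setting the entry at $\hat h(t,\gamma)$ to zero, if this node is defined. Let $X'_j$ be the sum of the entries of $w'_j$. Both sequences are martingales from time $\sigma$ on. Both $|w'_r|$ and $|X'_r|$ equal the indicator of $\mathrm{Bad}_t\cap\{\gamma_t=\gamma\}$. If $z_\gamma$ is the probability of that event, then
\begin{equation}\label{eq:after}
\E\Big[\mathbf 1_{\sigma\le r}\Big(|w'_\sigma|^2+\sum_{\sigma<j\le r}|\Delta w'_j|^2\Big)\Big]=z_\gamma,
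\end{equation}
and the same identity holds for $X'$. The entry that was removed equals $X_j-X'_j$. Hence
\begin{align*}
|\Delta w_j|^2&\le2|\Delta X_j|^2+2|\Delta X'_j|^2+|\Delta w'_j|^2\qquad(\sigma<j\le r),\\
|\Delta w_\sigma|^2&\le\left(|\Delta X_\sigma|+|X'_\sigma|+|w'_\sigma|+2\theta\right)^2
\le4|\Delta X_\sigma|^2+4|X'_\sigma|^2+4|w'_\sigma|^2+16\theta^2 .
\end{align*}
Together with \eqref{eq:before} and \eqref{eq:after}, this gives
$$\sum_{j\text{ idle for }t}\E|\Delta w_j|^2\le4\sum_{j\text{ idle for }t}\E|\Delta X_j|^2+2\theta p_0+8z_\gamma+16\theta^2\Pr[\sigma\le r].$$
Now sum over $\gamma$ and $t$. By \eqref{eq:ideal}, \eqref{eq:doob} and \eqref{eq:bad},
$$\frac T2-3(r+1)\le4\cE+(2+24+16)\theta T=4\cE+\frac T4 .$$
The lemma follows.
\end{proof}

\section{A converse bound for two-way measurement compression}

\begin{definition}[Two-way measurement compression]
Let $\cN$ be an LOCC instrument on $AB$. An \emph{$(r,\eps)$-simulation of $\cN$ on a pure state $\Psi_{RAB}$} is an $r$-message protocol whose channel $\cM$ satisfies
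$$\tfrac12\|\cM(\Psi_{RAB})-\cN(\Psi_{RAB})\|_1\le\eps .$$
It is a \emph{universal} $(r,\eps)$-simulation if $\frac12\|\cM-\cN\|_\diamond\le\eps$.
\end{definition}

Purified distance is at least trace distance, so the next theorem also holds for the error criterion of \cite{AJW}. For $|A|=|B|=d$, let $\Psi^0$ be the state in which $A$ and $B$ are maximally entangled with the two halves $R_A$ and $R_B$ of Reference.

\begin{theorem}\label{thm:converse}
There is a universal constant $\eps_0>0$ with the following property. Let $q$ be as in Lemma \ref{lem:main}, and let $1\le k\le d$ be powers of two with $dk\ge2q$. There is an LOCC instrument $\cN_{d,k}$, with $|A|=|B|=d$ and quantum outputs of dimension $|A'|=|B'|=k$, such that every $(r,\eps_0)$-simulation of $\cN_{d,k}$ on $\Psi^0$ has
$$r\ge\frac{dk}{32q}-5 .$$
The instrument has an exact protocol with at most $dk/q+2$ messages.
\end{theorem}

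\noindent\emph{Outline of the proof:} Given its outcome, the instrument leaves a pure state. This forces the POVM elements of a simulation to be close, on average over complete transcripts, to the ideal ones. Alice's normalized POVM element is a martingale that stands still during Bob's turns. The vectors $x_t(m)$ for odd $t$ can be read linearly from its ideal final value. So their conditional expectations move little in Bob's turns, and the same holds with the parties exchanged. Lemma \ref{lem:main} then forces many rounds.

\begin{proof}
{\bf 1. The instrument:} View $\mathbb C^d$ as $\log d$ qubits. Consider the $dk$ Hermitian Pauli strings whose first $\log(d/k)$ letters are $\id$ or $Z$. Let $\Gamma$ be the Pauli $X$ on the first qubit. Exactly half of these strings anticommute with $\Gamma$. Put $n:=\lfloor dk/(2q)\rfloor$ and $T:=2n$. Among the anticommuting strings, choose $nq$ distinct ones $P_{i,\gamma}$, for $i\in[n]$ and $\gamma\in[q]$. They are traceless and orthonormal with respect to $\tr$.

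Let $c$ be the colouring from Lemma \ref{lem:main}. For $m\in\{\pm1\}^T$, define
$$u_m:=\frac1{\sqrt n}\sum_{i=1}^n m_{2i-1}P_{i,\,c(m_{<2i-1})},\qquad v_m:=\frac1{\sqrt n}\sum_{i=1}^n m_{2i}P_{i,\,c(m_{<2i})},$$
$$K_m:=\frac{\id+u_m}{\sqrt2},\qquad K'_m:=\frac{\id+v_m}{\sqrt2}.$$
Then $\Gamma u_m\Gamma=-u_m$ and $\tr\,u_m^2=\tr K_m^2=1$. The same holds for $v_m$ and $K'_m$.

The instrument first applies the Kraus operators $2^{-T/2}K_m\otimes K'_m$. Each party then measures its first $\log(d/k)$ qubits in the Hadamard basis and keeps the remaining qubits. If the results are $y$ and $y'$, both parties record the outcome $(m,y,y')$.

We check that this is an LOCC instrument. Let $h$ be a prefix of $m$ containing $i$ odd and $i'$ even positions, and let $u_h,v_h$ be the corresponding partial sums. Define
$$a_h:=\tfrac12\left[(\id+u_h)^2+(1-i/n)\id\right],\qquad b_h:=\tfrac12\left[(\id+v_h)^2+(1-i'/n)\id\right].$$
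Both equal $\id$ at the root. Appending an odd position leaves $b_h$ unchanged. It adds $\pm P/\sqrt n$ to $u_h$, where $P$ is determined by $h$ and $P^2=\id$. So the two new values of $a$ average to $a_h$. Even positions are symmetric. Thus the pairs $(2^{-i}a_h,2^{-i'}b_h)$ form a splitting tree, with $a_m=K_m^2$ and $b_m=K_m'^2$. By Fact \ref{fact:tree}(ii), the first stage takes $T$ one-bit messages. Two more messages announce $y$ and $y'$.

Alice's normalized POVM element for the outcome $(m,y,y')$ is
$$a_{m,y}:=\frac dk\,K_m(|y\rangle\langle y|\otimes\id)K_m,$$
where $|y\rangle$ is a Hadamard basis vector. Let $\Lambda$ dephase the first $\log(d/k)$ qubits in the computational basis. The operator $K_m$ is block diagonal in that basis, so
\begin{equation}\label{eq:pinch}
\Lambda(a_{m,y})=K_m^2 .
\end{equation}
On the input $\Psi^0$, the string $m$ is uniformly distributed.

\vspace{0.1in}
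\noindent{\bf 2. The martingale of a simulation:} Take an $(r,\eps)$-simulation on $\Psi^0$ and rewrite it as in Fact \ref{fact:tree}(i), with $s:=r+3$ messages. From now on, probabilities refer to this protocol. Let $\cF_j$ be generated by the first $j$ messages. Let $(m,y,y')$ be the outcome recorded by Bob, which is $\cF_s$-measurable. The law of $m$ is within total variation distance $\eps$ of uniform.

Let $(a,b)$ be the node reached after $j$ messages, and put $\alpha_j:=a/\tr\,a$. That node has probability $\tr\,a\cdot\tr\,b$. Hence $\alpha_j$ is a martingale with $\alpha_0=\id$, and $\alpha_j=\alpha_{j-1}$ for even $j\ge2$.

Given its outcome, the ideal output is a pure product state across $R_AA':R_BB'$. Consider the test that reads Bob's outcome and projects onto this state. It accepts the ideal output with certainty, so it accepts the simulation with probability at least $1-\eps$. Given the complete transcript, the simulated state is also a pure product state. Let $f$ be the squared overlap of the two factors on $R_AA'$. Then $\E f\ge1-\eps$.

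The marginals of these two factors on $R_A$ are the transposes of $\alpha_s/d$ and $a_{m,y}/d$. Therefore $\|\alpha_s-a_{m,y}\|_{(1)}\le2\sqrt{1-f}$. By \eqref{eq:pinch} and Jensen's inequality,
\begin{equation}\label{eq:close}
\E\|\Lambda(\alpha_s)-K_m^2\|_{(1)}\le2\sqrt\eps .
\end{equation}

\vspace{0.1in}
\noindent{\bf 3. Little is revealed in idle rounds:} Fix $\xi\ge1$, and obtain $\bar u$ from $u_m$ by clipping its eigenvalues to $[-\xi,\xi]$. Clipping is an odd function, so $\Gamma\bar u\Gamma=-\bar u$. Both $\|u_m-\bar u\|_{(2)}^2$ and $\|K_m^2-\frac12(\id+\bar u)^2\|_{(1)}$ are at most
$$\tr\left[(\id+|u_m|)^2\,\mathbf 1_{|u_m|>\xi}\right].$$
This quantity never exceeds $4$. For uniform $m$, Claim \ref{claim:moments} below bounds its mean by $4(1+\xi)^2e^{-\xi}$, because $(1+x)^2e^{-x}$ decreases for $x\ge1$. So its mean in the simulation is at most
$$\zeta:=4(1+\xi)^2e^{-\xi}+4\eps .$$

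Put $\beta:=1+\frac12(1+\xi)^2$, and consider the martingales
$$Y_j:=\E\left[\id+\tfrac12(\id+\bar u)^2\,\middle|\,\cF_j\right],\qquad Z_j:=\id+\Lambda(\alpha_j).$$
They satisfy $\id\le Y_j\le\beta\id$, $Z_j\ge\id$ and $Z_0=2\id$. By \eqref{eq:close}, $\E\|Y_s-Z_s\|_{(1)}\le2\sqrt\eps+\zeta$. With $Y_{-1}:=2\id$, Claim \ref{claim:entropy} below gives
$$\sum_{j\ge0\text{ even}}\E\|\Delta Y_j\|_{(2)}^2\le2\beta^2(2\sqrt\eps+\zeta).$$

The orthogonal projection $Y\mapsto\frac12(Y-\Gamma Y\Gamma)$ sends $Y_j$ to $\E[\bar u\mid\cF_j]$ and $Y_{-1}$ to $0$. Let $U_j:=\E[u_m\mid\cF_j]$ and $U_{-1}:=0$. The martingale $\E[u_m-\bar u\mid\cF_j]$, started from $0$, has total expected squared increment at most $\zeta$. Hence
\begin{equation}\label{eq:idle}
\sum_{j\ge0\text{ even}}\E\|\Delta U_j\|_{(2)}^2\le4\beta^2(2\sqrt\eps+\zeta)+2\zeta .
\end{equation}
Since $\beta$ is polynomial in $\xi$, we can first fix a large $\xi$ and then a small $\eps_0$ so that the right side is at most $1/32$ for all $\eps\le\eps_0$. Neither choice depends on $d$ or $k$.

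By orthonormality of the $P_{i,\gamma}$, the left side of \eqref{eq:idle} equals
$$\frac1n\sum_{t\text{ odd}}\ \sum_{j\text{ idle for }t}\E|\Delta X^t_j|^2 .$$
The same argument on Bob's side, using $v_m$ and the odd rounds, bounds the corresponding sum over even $t$. Thus $\cE\le2n/32=T/32$. Lemma \ref{lem:main}, applied with $s=r+3$ rounds, gives $\cE\ge T/16-r-4$. We conclude that
$$r\ge\frac T{32}-4\ge\frac{dk}{32q}-5 .$$
\end{proof}

\subsection*{Claims used in the theorem}

The exponential moment in the first claim is bounded by the method of Ahlswede and Winter \cite{AW}.

\begin{claim}\label{claim:moments}
For uniform $m$, it holds that $\E\,\tr\,e^{|u_m|}\le4$ and $\E\,\tr\,u_m^4\le3$. The same bounds hold for $v_m$.
\end{claim}

\begin{proof}
Condition on a prefix $h$ that is followed by an odd position, and let $i$ be the number of terms in $u_h$. The next partial sum is $u_h\pm P/\sqrt n$, with $P$ fixed and the sign uniform.

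By Fact \ref{fact:matrix}, the average of $\tr\,e^{u_h\pm P/\sqrt n}$ is at most $\cosh(n^{-1/2})\,\tr\,e^{u_h}$. So $\E\,\tr\,e^{u_m}\le\cosh(n^{-1/2})^n\le e^{1/2}$. The same holds for $-u_m$, and adding the two bounds gives the first statement.

The average of $\tr(u_h\pm P/\sqrt n)^4$ is
$$\tr\,u_h^4+\frac{4\,\tr\,u_h^2+2\,\tr(u_hPu_hP)}n+\frac1{n^2}\le\tr\,u_h^4+\frac{6i+1}{n^2},$$
since $\tr(u_hPu_hP)\le\tr\,u_h^2=i/n$. Summing over $0\le i<n$ gives the second statement.
\end{proof}

A simulation's POVM elements may have large eigenvalues, so \eqref{eq:close} gives no direct bound in the $2$-norm. The next claim uses relative entropy to get around this.

\begin{claim}\label{claim:entropy}
Let $(Y_j)_{j=0}^s$ and $(Z_j)_{j=0}^s$ be matrix martingales for a filtration with $\cF_0$ trivial. Suppose that $\id\le Y_j\le\beta\id$ with $\beta\ge2$, that $Z_j\ge\id$, and that $Z_0=2\id$. Let $J$ be a fixed set of rounds $j\ge1$ in which $Z_j=Z_{j-1}$. Then
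$$\|Y_0-2\id\|_{(2)}^2+\sum_{j\in J}\E\|\Delta Y_j\|_{(2)}^2\le2\beta^2\,\E\|Y_s-Z_s\|_{(1)} .$$
\end{claim}

\begin{proof}
Let $D(Y\|Z):=\tr[Y\ln Y-Y\ln Z-Y+Z]$ and $D_j:=\E D(Y_j\|Z_j)$. By joint convexity, $D_j$ is non-decreasing in $j$.

The function $x\ln x-x^2/(2\beta)$ is convex on $[1,\beta]$. For fixed $Z$, the other terms of $D(Y\|Z)$ are affine in $Y$. By Fact \ref{fact:matrix},
$$D_j-D_{j-1}\ge\frac1{2\beta}\,\E\|\Delta Y_j\|_{(2)}^2\qquad(j\in J).$$
The same scalar convexity gives $D_0\ge\|Y_0-2\id\|_{(2)}^2/(2\beta)$. So the left side of the claim is at most $2\beta D_s$.

It remains to bound $D(Y\|Z)$ when $Y\le\beta\id$ and $Z\ge\id$. Let $N$ be the positive part of $Y-Z$. Operator monotonicity gives $\ln Y\le\ln(Z+N)$ and $\ln Z\le\ln(Z+N)$. Hence
$$\tr\,Y(\ln Y-\ln Z)\le\beta\,\tr[\ln(Z+N)-\ln Z]\le\beta\,\tr(Z^{-1}N)\le\beta\,\tr N .$$
Also, $\tr(Z-Y)$ is at most the normalized trace of the negative part of $Y-Z$. Thus $D(Y\|Z)\le\beta\|Y-Z\|_{(1)}$, which proves the claim.
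\end{proof}

\subsection{Asymptotic and i.i.d.\ analysis}

We use the following consequence of \cite[Theorem 2]{AJW}. Let $\Psi_{RAB}$ be pure, and let Alice's measurement have one Kraus operator for each value of the outcome $C$. Then $N$ copies of it can be simulated to any fixed positive error, with both parties learning the outcomes and the post-measurement state preserved. This takes shared randomness and one message of $N\,\mathrm I(R:C|B)+o(N)$ bits.

\begin{corollary}\label{cor:iid}
Let $d$ be a power of two with $d^2\ge2q$, and let $M$ be the outcome of $\cN_{d,d}$ on $\Psi^0$.
\begin{enumerate}
\item[(i)] $\mathrm I(R:M)<3$.
\item[(ii)] For every $\eps>0$ and all large enough $N$, the instrument $\cN_{d,d}^{\otimes N}$ can be simulated on $(\Psi^0)^{\otimes N}$ with error $\eps$ and fewer than $3N$ bits.
\item[(iii)] For every $N\ge1$, a simulation of $\cN_{d,d}^{\otimes N}$ on $(\Psi^0)^{\otimes N}$ with error $\eps_0$ needs at least $d^2/(32q)-5$ messages.
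\end{enumerate}
\end{corollary}

\begin{proof}
(i) Odd powers of $u_m$ are traceless, because $\Gamma u_m\Gamma=-u_m$. By Claim \ref{claim:moments}, $\E\,\tr\,a_m^2=\frac14(1+6+\E\,\tr\,u_m^4)\le\frac52$. The same holds for $b_m$. Jensen's inequality gives
$$\mathrm I(R:M)=\E\,\tr(a_m\log a_m)+\E\,\tr(b_m\log b_m)\le2\log\tfrac52<3 .$$

(ii) Compress each of the $T$ messages across the $N$ copies, with error $\eps/T$. For the analysis of step $t$, purify the history $M_{<t}$ by giving a copy of it to Reference. The rate of a step of Alice is then $\mathrm I(R:M_t|BM_{<t})$. Given the history, the state is a product across $R_AA:R_BB$, so this rate equals $\mathrm I(R:M_t|M_{<t})$. The same holds for Bob's steps. By the chain rule, the rates add up to $\mathrm I(R:M)$.

(iii) The parties can prepare $N-1$ maximally mixed inputs locally and discard the corresponding outputs. This turns a simulation of $N$ copies into a simulation of one copy, and Theorem \ref{thm:converse} applies.
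\end{proof}

\section{An achievability bound for two-way measurement compression}

\begin{theorem}\label{thm:achieve}
Let $\cN$ be an LOCC instrument, or a limit of LOCC instruments, with $|A|=d\ge2$. The dimensions of $B$ and of the outputs are arbitrary. For every $\eps\in(0,1/2)$, there is a universal $(r,\eps)$-simulation of $\cN$ with
$$r=O\left(\frac{d^2}{\eps^2}\log\frac d\eps\right).$$
Each message of Alice takes at most $|A|^2$ values, and each message of Bob at most $|B|^2$ values. For simulation on a fixed state with $\Psi_{AB}=\frac{\id}d\otimes\Psi_B$, the factor $\log(d/\eps)$ can be replaced by $\log(1/\eps)$.
\end{theorem}

\noindent\emph{Outline of the proof:} By the minimax theorem, it is enough to match the acceptance probability of one test on one input. We define the best acceptance probability when each of Alice's messages has price $\lambda$, and smooth it with a random filter on $A$. Along any protocol, the smoothed value can increase only in proportion to a log-determinant potential. The total increase of this potential is bounded independently of the length of the protocol.

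\begin{proof}
Put $\eta:=\eps/6$ and let $\cD(a):=(1-\eta)a+\eta\,\tr(a)\id$ be the depolarizing channel on $A$. Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, with $\E|G_{ij}|^2=1$. Define
$$g:=\sqrt{1-\eta}\,\id+\sqrt{\eta/d}\;G .$$
Then $\E\,gag^\dagger=\E\,g^\dagger ag=\cD(a)$. For a function $F$ of Alice's operator, write $\bar F(a):=\E F(g^\dagger ag)$. Let $\mu:=C_1d/\eta$, where $C_1$ is the constant in Claim \ref{claim:smooth} below. Set
$$N:=\left\lceil\frac{1+\mu d\ln(d/\eta)}\eta\right\rceil,\qquad\lambda:=1/N .$$
Assume first that $\cN$ has a finite protocol. Fix a pure input $\Psi_{RAB}$ and a test $0\le\Omega\le\id$ on Reference and the outputs.

\vspace{0.1in}
\noindent{\bf 1. The value function:} Let $w(a,b):=\Tr\Psi_{AB}(a\otimes b)$. Let $V_0(a,b)$ be the maximum of $\Tr[\Omega(\Phi\otimes\Phi')(\Psi)]$ over completely positive maps with $\Phi^\dagger(\id)=a$ and $\Phi'^\dagger(\id)=b$. Define
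$$V(a,b):=\sup\Big[\sum_{\text{leaves}}V_0-\lambda\sum_{A\text{-splits}}w\Big],\qquad V^+(a,b):=\sup_{a=\sum_ia_i}\sum_iV(a_i,b).$$
The first supremum is over splitting trees with root $(a,b)$. The second is over finite decompositions of $a$ into positive semidefinite parts.

These functions are homogeneous of degree one in each argument, and $0\le V_0\le V\le w$. Joining trees by a $B$-split shows that $V$ is superadditive in $b$. The function $V^+$ is superadditive in $a$, and hence concave in $a$. Joining trees by an $A$-split shows that
\begin{equation}\label{eq:defect}
0\le V^+-V\le\lambda w .
\end{equation}
For $a>0$, the trees and leaf maps with root $(a,b)$ are obtained from those with root $(\id,b)$ by conjugating with $a^{1/2}$. So $V(\cdot,b)$ is a supremum of continuous functions, and in particular it is Borel. Thus $\bar V$ is well defined. By Jensen's inequality and \eqref{eq:defect},
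\begin{equation}\label{eq:root}
\bar V(\id,\id)\le V^+(\id,\id)\le V(\id,\id)+\lambda .
\end{equation}

\vspace{0.1in}
\noindent{\bf 2. Following the given protocol:} Take the splitting tree of $\cN$ from Fact \ref{fact:tree}(i), and apply $\cD$ to all of Alice's operators. This gives a splitting tree with root $(\id,\id)$, in which every node satisfies $a\ge\eta\,\tr(a)\id$.

At each leaf $(a,b)$ of the new tree, consider the map for Alice that conjugates by $g$, applies $\cD$, and then applies her original Kraus operator. Its adjoint sends $\id$ to $g^\dagger ag$. Averaging over $g$ and summing over the leaves, we obtain
\begin{equation}\label{eq:leaves}
\sum_{\text{leaves}}\bar V\ge\Tr\left[\Omega\,(\cN\circ\cD\circ\cD)(\Psi)\right]\ge\Tr[\Omega\,\cN(\Psi)]-2\eta .
\end{equation}

For a node $(a,b)$, put $p:=\bar w(a,b)=w(\cD(a),b)$ and $\nu:=\Tr(\Psi_Bb)$. Nodes with $p=0$ have $\bar V=0$, and we discard them. On the remaining nodes, define the potential
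$$\Pi(a,b):=-p\ln\det\left(\frac{\nu a}p\right).$$
We claim that $\bar V-\lambda\mu\Pi$, summed over the children of a node, is at most its value at that node.

At a $B$-split, $\bar V$ is superadditive. Moreover, $\Pi=-p\ln\det a+d\,p\ln(p/\nu)$. By the log-sum inequality, the sum of $\Pi$ over the children is at least its value at the node.

At an $A$-split, $b$ and $\nu$ are fixed. Apply Claim \ref{claim:smooth} to $F:=(V^+-V)(\cdot,b)/\lambda$, which is allowed by \eqref{eq:defect}. The second derivative of $\ln\det a$ in the direction $\delta$ is $-\Tr(a^{-1}\delta a^{-1}\delta)$. It follows that
$$\bar V+\lambda\mu\ln\det=\overline{V^+}+\lambda(\mu\ln\det-\bar F)$$
is concave on the set $\{a>0:\bar w(a,b)=1\}$. Let the children have operators $a_i$ and weights $p_i$. The points $a/p$ and $a_i/p_i$ lie in this set, and $a/p=\sum_i(p_i/p)(a_i/p_i)$. Apply concavity to this combination and multiply by $p$. The terms involving $\ln\nu$ cancel, and the claimed inequality results.

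At the root, $\Pi=0$. At any node, $p/\nu$ is the expectation of $a$ in some state, so $p/\nu\le\Tr\,a$. Hence $\nu a/p\ge(\eta/d)\id$ and $\Pi\le p\,d\ln(d/\eta)$. The weights $p$ of the leaves sum to one. Telescoping over the tree and using \eqref{eq:root} and \eqref{eq:leaves}, we get
\begin{equation}\label{eq:value}
\Tr[\Omega\,\cN(\Psi)]-2\eta\le V(\id,\id)+\lambda+\lambda\mu d\ln(d/\eta)\le V(\id,\id)+\eta .
\end{equation}
If $\Psi_{AB}=\frac\id d\otimes\Psi_B$, then $p/\nu=\tr\,a$ and $\nu a/p\ge\eta\id$. In that case $\ln(d/\eta)$ can be replaced by $\ln(1/\eta)$, both here and in the definition of $N$.

\vspace{0.1in}
\noindent{\bf 3. The protocol:} Choose a tree that attains $V(\id,\id)$ to within $\eta$, and implement it by Fact \ref{fact:tree}(ii). The sum of $w$ over its $A$-splits is the expected number of Alice's messages.

Abort, with a fixed output, if Alice is about to send message number $N+1$. By Markov's inequality, the probability of aborting is at most $\lambda$ times that expected number. This is the price already subtracted in the definition of $V$. So by \eqref{eq:value}, the truncated protocol passes the test with probability at least
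$$\Tr[\Omega\,\cN(\Psi)]-4\eta .$$
After merging consecutive $B$-splits, it has at most $2N+1$ messages. Fact \ref{fact:tree}(iii) gives the stated message lengths.

Because of shared randomness, the channels implementable within these limits form a convex set. The operators $Z$ in Fact \ref{fact:diamond} form a compact convex set, and the payoff is bilinear. By the minimax theorem, the infimum of $\frac12\|\cN-\cM\|_\diamond$ over these channels $\cM$ is at most $4\eta$. For a fixed input, take the minimax over $\Omega$ alone. If $\cN$ is a limit of LOCC instruments, first approximate it to within $\eta$. In each case the error can be made at most $6\eta=\eps$.
\end{proof}

\subsection*{Claim used in the theorem}

\begin{claim}[Gaussian smoothing]\label{claim:smooth}
There is a universal constant $C_1$ with the following property. Let $\varrho\ge0$, and let $F$ be a real Borel function on the positive definite $d\times d$ matrices with $|F(a)|\le\Tr(\varrho a)$. Then $\bar F$ is smooth. For every $a>0$ and every Hermitian $\delta$,
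$$\left|\frac{d^2}{ds^2}\bar F(a+s\delta)\Big|_{s=0}\right|\le\frac{C_1d}\eta\;\Tr(\varrho\,\cD(a))\;\Tr(a^{-1}\delta a^{-1}\delta).$$
\end{claim}

\begin{proof}
Let $K:=a^{-1/2}\delta a^{-1/2}$ and $\kappa:=\|K\|_2$, so that $\kappa^2=\Tr(a^{-1}\delta a^{-1}\delta)$. For small $s$, the positive definite matrix
$$X(s):=a^{-1/2}\left(a^{1/2}(a+s\delta)a^{1/2}\right)^{1/2}a^{-1/2}=\id+sX_1+s^2X_2+O(s^3)$$
satisfies $X(s)\,a\,X(s)=a+s\delta$. Hence $X_1a+aX_1=\delta$ and $X_2a+aX_2=-X_1aX_1$. In an eigenbasis of $a$, with eigenvalues $\lambda_i$, this gives
$$(X_1)_{ij}=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}K_{ij},\qquad
(X_2)_{ij}=-\frac{\sum_l(X_1)_{il}\,\lambda_l\,(X_1)_{lj}}{\lambda_i+\lambda_j}.$$
Since $|(X_1)_{il}|\sqrt{\lambda_l}\le|K_{il}|\sqrt{\lambda_i}$, we have $|(X_2)_{ij}|\le\frac12\sum_l|K_{il}||K_{lj}|$. Therefore $\|X_1\|_2\le\kappa/2$ and $\|X_2\|_2\le\kappa^2/2$. Write
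$$Y(s):=X(s)^{-1}=\id+sY_1+s^2Y_2+O(s^3).$$
Then $Y_1=-X_1$ and $Y_2=X_1^2-X_2$ are Hermitian, with $\|Y_1\|_2\le\kappa/2$ and $\|Y_2\|_2\le3\kappa^2/4$.

We have $g^\dagger(a+s\delta)g=(X(s)g)^\dagger a(X(s)g)$, so all the dependence on $s$ can be moved into a Gaussian density. Put $\chi:=\sqrt{1-\eta}$ and $\omega:=\sqrt{\eta/d}$. Then
$$\bar F(a+s\delta)=\E\left[F(g^\dagger ag)\,e^{\ell(s)}\right],\qquad
\ell(s):=2d\ln\det Y(s)-\frac{\|Y(s)g-\chi\id\|_2^2-\|g-\chi\id\|_2^2}{\omega^2}.$$
The factor $F(g^\dagger ag)$ grows at most quadratically in $g$. So $\bar F$ is smooth and we may differentiate under the expectation.

For Hermitian $Z$, define
$$S(Z):=-\frac{2\chi}\omega\,\mathrm{Re}\,\Tr(G^\dagger Z)-2\left(\Tr(G^\dagger ZG)-d\,\Tr Z\right).$$
The two terms are centred and uncorrelated, and
$$\E\,S(Z)^2=\left(\frac{2\chi^2}{\omega^2}+4d\right)\|Z\|_2^2\le\frac{6d}\eta\|Z\|_2^2 .$$
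Expanding $\ell$ to second order gives
$$Q:=\frac{d^2}{ds^2}e^{\ell(s)}\Big|_{s=0}=S(Y_1)^2+2S(Y_2)-2d\|Y_1\|_2^2-\frac{2\|Y_1g\|_2^2}{\omega^2}.$$
Since $\E\|Y_1g\|_2^2=\|Y_1\|_2^2$, the bounds above yield $\E|Q|\le7d\kappa^2/\eta$.

Both $Q$ and $\Tr(\varrho g^\dagger ag)$ are Gaussian polynomials of degree at most four. The latter is nonnegative and has mean $\Tr(\varrho\,\cD(a))$. By the Cauchy--Schwarz inequality and Fact \ref{fact:hyper},
$$\left|\E[F(g^\dagger ag)\,Q]\right|\le C_0^2\,\Tr(\varrho\,\cD(a))\cdot\frac{7d\kappa^2}\eta .$$
The claim follows with $C_1:=7C_0^2$.
\end{proof}

\subsection{The round complexity of LOCC}

\begin{corollary}
Fix the input dimensions, with $d:=\min(|A|,|B|)\ge2$, and let $0<\eps\le\eps_0$. Let $r^*$ be the least $r$ such that every LOCC instrument on $AB$, with any output dimensions, has a universal $(r,\eps)$-simulation. Then
$$\frac{d^2}{128q}-5\ \le\ r^*\ \le\ O\left(\frac{d^2}{\eps^2}\log\frac d\eps\right).$$
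\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:achieve}, with the parties exchanged if needed. For the lower bound, take a power of two $d'\in(d/2,d]$. We may assume that $d'^2\ge2q$, since otherwise the bound is negative. Precede $\cN_{d',d'}$ by local channels that act as the identity on $d'$-dimensional subspaces of $A$ and $B$. A universal simulation of the result simulates $\cN_{d',d'}$ on $\Psi^0$, so Theorem \ref{thm:converse} applies.
\end{proof}

\subsection*{Conclusion}

At small constant error, the worst-case number of rounds needed to simulate an LOCC instrument is quadratic in the smaller input dimension, up to a logarithmic factor. For equal input dimensions, the same holds for the number of bits, up to two logarithmic factors. The lower bound already holds for a product input and less than three bits of information gain. One-shot measurement compression therefore cannot be extended to two-way measurements at a cost depending only on the information gain and the error, if shared randomness is the only assistance.

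Three questions remain. For POVMs at small constant error, our bounds are $\Omega(d)$ and $O(d^2\log d)$, and we have not determined the exponent. We have also not determined the optimal dependence on $\eps$. Finally, our colouring is obtained by a probabilistic argument and our constants are very poor. An explicit hard instrument with moderate constants would be of interest.

\begin{thebibliography}{99}

\bibitem{Winter} A.~Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol.~244, pp.~157--185, 2004.

\bibitem{WHBH} M.~M. Wilde, P.~Hayden, F.~Buscemi, and M.-H. Hsieh, ``The information-theoretic costs of simulating quantum measurements,'' \emph{J. Phys. A}, vol.~45, p.~453001, 2012.

\bibitem{BRW} M.~Berta, J.~M. Renes, and M.~M. Wilde, ``Identifying the information gain of a quantum measurement,'' arXiv:1301.1594.

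\bibitem{AJW} A.~Anshu, R.~Jain, and N.~A. Warsi, ``Convex-split and hypothesis testing approach to one-shot quantum measurement compression and randomness extraction,'' arXiv preprint, 2017.

\bibitem{CLMOW} E.~Chitambar, D.~Leung, L.~Man\v{c}inska, M.~Ozols, and A.~Winter, ``Everything you always wanted to know about LOCC (but were afraid to ask),'' arXiv:1210.4583.

\bibitem{Schulman} L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~1745--1756, 1996.

\bibitem{GMS} R.~Gelles, A.~Moitra, and A.~Sahai, ``Efficient and explicit coding for interactive communication,'' in \emph{Proc. FOCS}, 2011.

\bibitem{BE} M.~Braverman and K.~Efremenko, ``List and unique coding for interactive communication in the presence of adversarial noise,'' in \emph{Proc. FOCS}, 2014.

\bibitem{AH} R.~J. Aumann and S.~Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.}, vol.~54, pp.~159--180, 1986.

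\bibitem{MI} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Krylov} N.~V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Relat. Fields}, vol.~117, pp.~1--16, 2000.

\bibitem{XD} Y.~Xin and R.~Duan, ``Local distinguishability of orthogonal $2\otimes3$ pure states,'' \emph{Phys. Rev. A}, vol.~77, p.~012315, 2008.

\bibitem{CH} E.~Chitambar and M.-H. Hsieh, ``Round complexity in the local transformations of quantum and classical states,'' \emph{Nat. Commun.}, vol.~8, p.~2086, 2017.

\bibitem{Cohen} S.~M. Cohen, ``On the structure of LOCC: finite vs.\ infinite rounds,'' arXiv:1409.4807.

\bibitem{BS} M.~Braverman and J.~Schneider, ``Information complexity is computable,'' arXiv:1502.02971.

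\bibitem{Kol} G.~Kol, ``Interactive compression for product distributions,'' in \emph{Proc. STOC}, 2016.

\bibitem{Sherstov} A.~A. Sherstov, ``Compressing interactive communication under product distributions,'' in \emph{Proc. FOCS}, 2016.

\bibitem{Carlen} E.~Carlen, ``Trace inequalities and quantum entropy: an introductory course,'' \emph{Contemp. Math.}, vol.~529, pp.~73--140, 2010.

\bibitem{Watrous} J.~Watrous, ``Semidefinite programs for completely bounded norms,'' \emph{Theory of Computing}, vol.~5, pp.~217--238, 2009.

\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Burkholder} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol.~1, pp.~19--42, 1973.

\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~569--579, 2002.

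\end{thebibliography}
\end{document}
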